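# Minimax GMM Estimation with Many Parameters and Many Invalid Moment Conditions: An Efficiency Bound in the Gaussian Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment selection attains the oracle variance when every invalid moment is violated by a detectable amount. This paper asks how much of the gain can be guaranteed when the violations are arbitrary. We work in the Gaussian experiment for linear GMM, with known Jacobian and covariance and total squared error loss. There are $p$ parameters ranging over a large ball, a well-conditioned set of sure moments that estimates them with risk $R_0$, and $s$ suspect moments of which at least a fixed share $\alpha\in(0,1)$ is valid. Both $p$ and $s/p$ grow polynomially in $s$, and $1/s\le R_0=O(1)$. For uncorrelated suspect moments with a standard Gaussian Jacobian, the minimax risk $R^*$ satisfies
$$1/R^*\sim 1/R_0+\log(s/p)/\omega_\alpha^2,$$
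where $\omega_\alpha$ is defined by a dimension-free extremal problem. No majority of valid moments is needed. The lower bound extends to every Jacobian and covariance with bounded leverage. The bound is attained by a James–Stein estimator, based on a nonconvex search, that does not use $\alpha$ and dominates GMM on the sure moments even if all suspect moments are invalid. If, in addition, the parameter is sparse and the sure moments are isotropic, the two precisions no longer add, and the larger one determines the risk.

**Keywords and phrases:** GMM, many invalid moments, many parameters, minimax risk, efficiency bound, deconvolution, shrinkage.

**JEL No.** C13, C26, C52

## 1 Introduction

Applied work often has a small set of moment conditions that is trusted and a much larger set that is not. Caner, Han, and Lee (2015) study this situation when the numbers of structural parameters and of moments both grow. They attach a slack parameter to each suspect moment, penalize the slacks together with the structural parameters, and obtain the variance of an oracle who knows the valid moments. Liao (2013) and Cheng and Liao (2015) give related results. The nonzero slacks must be large enough to detect, a restriction that Caner, Han, and Lee connect with the criticism of Leeb and Pötscher (2005).

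This paper asks what is left when that restriction is dropped. Suppose we know only that a share $\alpha$ of the suspect moments is valid. If $\alpha\le1/2$, the invalid moments can support a false value as strongly as the valid ones support the truth. One might then expect the suspect moments to be of little use in the worst case. With many structural parameters they can be very useful, and their value can be computed.

We work in the Gaussian experiment with known Jacobian and covariance. In the simplest case there are $p$ parameters, $s$ uncorrelated suspect moments with a standard Gaussian Jacobian, and $m$ sure moments of the same strength, with information matrix $mI_p$ and $p\le m\le ps$. If $p$ and $s/p$ grow polynomially in $s$, the minimax total squared error is asymptotic to
$$\frac{p}{m+p\log(s/p)/\omega_\alpha^2}.\tag{1}$$
The suspect moments are therefore worth $p\log(s/p)/\omega_\alpha^2$ sure ones, whereas the oracle has $\alpha s$ additional moments at its disposal. If $m$ is of order $p$, they reduce the worst-case risk by an unbounded factor, even when 99 percent of them are invalid. If $m\gg p\log s$, they give no first-order gain. The constant satisfies $\omega_\alpha\sim1-\alpha$ as $\alpha\to1$ and $\omega_\alpha\sim\sqrt{2\pi}/\alpha$ as $\alpha\to0$.

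The estimator that attains (1) selects no moments. It extracts from the suspect moments a subspace of small dimension that passes near the true parameter, and shrinks the conservative GMM estimator toward it. In the same design we also treat model selection. For any compact parameter set, the suspect moments are worth as much as being told a ball of squared radius $\omega_\alpha^2/\log(s/p)$ that contains the parameter, up to the errors stated in Theorem 3.

Several lines of work are close to ours. Cheng, Liao, and Shi (2019) average conservative and aggressive GMM estimators and obtain uniform dominance, but the gain disappears as misspecification grows. Other approaches restrict the slacks to a convex set (Armstrong and Kolesár, 2021), or assume that they are orthogonal to the first stage (Kolesár et al., 2015) or exchangeable (Kline, 2026). We restrict only the number of zeros.

The closest minimax results are in robust statistics. For a scalar mean with a minority of mean-shifted observations, Kotekal and Gao (2024) find the minimax rate, which is logarithmic at constant contamination; see also Cai and Jin (2010) and Diakonikolas, Iakovidis, Kane, and Liu (2026). From this literature we take the use of empirical characteristic functions in the upper bound and the matching of low frequencies in the lower bound. Diakonikolas, Gao, Kane, Pensia, and Xie (2026) obtain a logarithmic rate in Gaussian regression when each response is replaced with the same small probability, and their lower bound matches many distributions at once. Their gain comes from the tails of the design, which cannot be relied on here because invalidity may depend on the Jacobian.[^1] These results are rates up to constants and assume a clean majority. Using trusted data to overcome a corrupt majority is due to Charikar, Steinhardt, and Valiant (2017), and Karmalkar, Klivans, and Kothari (2019) give list-decoding guarantees for regression with error proportional to the noise level. To our knowledge, the exact bound (1), its validity for every share, and its adaptive attainment are new.

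[^1]: They also report that consistency is impossible in an additive outlier model. That model nests arbitrary response distributions, which requires outliers that can depend on the noise. A GMM slack is a population quantity and cannot do so.

Section 2 describes the experiment and the estimator. Section 3 gives the assumptions, the main results, and the sparse case as an example. Section 4 concludes, and the Appendix contains all proofs.

## 2 Subspace Shrinkage GMM

### 2.1 The setup

Consider $Y_i=X_i'\beta_0+u_i$ with $p$ regressors and $q$ instruments $Z_i$. As in Caner, Han, and Lee (2015), write $E[Z_iu_i]=F\tau_0$ with $F=[0_{s,q-s},I_s]'$. The first $q-s$ moments are sure and identify $\beta_0$, and the last $s$ are suspect. Put $\beta_0=\beta^*+\beta/\sqrt n$ and $\tau_0=\tau/\sqrt n$. For fixed dimensions, the usual limit of $n^{-1/2}\sum_iZ_i(Y_i-X_i'\beta^*)$ is
$$g\sim\mathcal N(\Gamma\beta+F\tau,V),\tag{2}$$
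where $\Gamma=E[Z_iX_i']$ and $V$ is positive definite. We take (2), with $\Gamma$ and $V$ known, as the model. It holds exactly in a normal reduced form with fixed instruments and known first stage and error variance. We do not prove an approximation theorem for non-Gaussian data in growing dimension.

Index the sure block by 0 and the suspect block by 1. The conservative GMM estimator is $\tilde\beta=\Sigma\Gamma_0'V_{00}^{-1}g_0$, where $\Sigma=(\Gamma_0'V_{00}^{-1}\Gamma_0)^{-1}$. Let $y$ be $g_1-V_{10}V_{00}^{-1}g_0$ with each coordinate scaled to unit variance. After the same scaling of $\tau$, which preserves its zeros, a sufficient statistic is the independent pair
$$\tilde\beta\sim\mathcal N(\beta,\Sigma),\qquad y=A\beta+\tau+\xi,\quad\xi\sim\mathcal N(0,\Omega).\tag{3}$$
Here $\Omega$ is a correlation matrix and $A$ is a known $s\times p$ Jacobian with rows $a_j'$. We write $R_0=\operatorname{tr}\Sigma$ for the conservative risk and $\lambda=\operatorname{Eigmax}(\Sigma)$.

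For fixed $\alpha\in(0,1)$, let $\mathcal T_\alpha$ be the set of $\tau\in\mathbb R^s$ with at least $\alpha s$ zero entries. For a nonempty compact $\Theta\subseteq\Theta_F=\{\|\beta\|\le s\}$, define
$$R^*(\Theta,\alpha)=\inf_{\check\beta}\ \sup_{\beta\in\Theta,\ \tau\in\mathcal T_\alpha}E\|\check\beta(\tilde\beta,y)-\beta\|^2.$$
The radius $s$ serves only to bound the search below. Risks are conditional on $A$, so the positions and sizes of the violations may depend on the Jacobian.

### 2.2 The subspace shrinkage estimator

Let $\ell=\log s$, $T^2=\log(s/p)-\sqrt\ell$, and $K=\lfloor\ell^3\rfloor$. For $b,w\in\mathbb R^p$, define
$$\hat\Delta_{b,w}(t)=\frac{e^{t^2/2}}{s}\sum_{j=1}^s\left(e^{ia_j'w}-e^{-\|w\|^2/2}\right)e^{it(y_j-a_j'b)}.$$
This measures the dependence, across moments, between the residual at $b$ and the Jacobian in direction $w$. The factor $e^{t^2/2}$ undoes the smoothing caused by the noise. Let $\|\cdot\|_\nu$ be the $L^2$ norm for the measure $\nu(dt)=dt/(|t|+1/s)$ on $[-T,T]$.

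Start from $H=\{0\}$. If there are $b\in H$ and $w\perp H$, both of norm at most $s$, such that
$$\|\hat\Delta_{b,w}\|_\nu^2>1/\ell,\tag{4}$$
replace $H$ by $H+\operatorname{span}(w)$. Repeat until no such pair exists or $K$ steps have been taken, and call the result $\hat H$. Measurability is ensured by taking the first qualifying pair among the projections of an enumeration of rational vectors.

With $Q$ the orthogonal projection onto $\hat H^\perp$, the estimator is
$$\hat\beta=\tilde\beta-\frac{\operatorname{tr}(Q\Sigma)-2\lambda}{\|Q\tilde\beta\|^2}\,Q\tilde\beta.\tag{5}$$
The invalid moments may point to several false values. These only add directions to $\hat H$, within which the sure moments are used without shrinkage. The cost is at most $K\lambda$, which is negligible when $p$ is large.

## 3 Statistical Theory

### 3.1 Assumptions

Limits are taken as $s\to\infty$, and $c_0,C_0$ are positive constants.

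**Assumption 1.** *(i) $s^{c_0}\le p\le s^{1-c_0}$. (ii) $1/s\le R_0\le C_0$. (iii) $\lambda\le C_0R_0/p$.*

Part (iii) says that no direction dominates the conservative risk. It holds when $\Sigma$ has a bounded condition number.

**Assumption 2.** *The entries of $A$ are independent $\mathcal N(0,1)$. The objects $\Sigma$, $\Omega$ and $\Theta$ are nonrandom, and $\operatorname{Eigmax}(\Omega)\le C_0$.*

There is no lower bound on the eigenvalues of $\Omega$, so suspect moments may be nearly collinear. The abbreviation w.p.a.1 (with probability approaching one) and the symbol $o_p$ refer to the draw of $A$.

The constant in the bound comes from the following problem. Call a pair of real random variables $(Z,M)$ *$\omega$-masked* if $Z\sim\mathcal N(0,1)$ and
$$E[e^{itM}\mid Z]=E[e^{itM}]\quad\text{a.s. for each }|t|\le\omega.$$
Thus $M$ looks independent of $Z$ at frequencies up to $\omega$. Define
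$$\Lambda(\omega)=\sup\{P(M=Z):(Z,M)\text{ is }\omega\text{-masked}\},$$
$$\omega_\alpha=\sup\{\omega>0:\Lambda(\omega)>\alpha\},\qquad r_\alpha=\frac{\omega_\alpha}{\sqrt{\log(s/p)}}.$$
One can think of $Z$ as the mean that a moment would have if valid, and of $M$ as its actual mean.

**Lemma 1.** *The function $\Lambda$ is strictly decreasing. Hence $\Lambda(\omega)>\alpha$ for $\omega<\omega_\alpha$ and $\Lambda(\omega)<\alpha$ for $\omega>\omega_\alpha$. Moreover,*
$$\frac{1-\alpha}{\alpha}\le\omega_\alpha\le\frac{\sqrt{2\pi}}{\alpha},\qquad\text{and}\qquad\omega_\alpha\le\frac1{\sqrt{2\alpha-1}}-1\ \text{ if }\alpha>\tfrac12.$$
*We have $\omega_\alpha\sim1-\alpha$ as $\alpha\to1$, and $\omega_\alpha\sim\sqrt{2\pi}/\alpha$ as $\alpha\to0$.*

For example, $0.111<\omega_{0.9}<0.119$.

### 3.2 The efficiency bound

The first result holds for any Jacobian and any correlation among the moments. It depends on them through the leverage $a_j'\Sigma a_j$ of a suspect moment relative to the sure ones.

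**Theorem 1.** *Suppose Assumption 1 holds. Let $A$ and $\Omega$ be nonrandom, and let $h$ be a bounded positive sequence with $\max_ja_j'\Sigma a_j\le h\operatorname{Eigmin}(\Omega)$. Then*
$$R^*(\Theta_F,\alpha)\ge\frac{(1-o(1))R_0}{1+h\log(s/p)/\omega_\alpha^2}.$$

In particular, conservative GMM is asymptotically minimax when $h\log(s/p)\to0$. This covers the case where $\Omega$ is well conditioned and the suspect moments carry a bounded multiple of the sure information, spread evenly, since then $h=O(p/s)$.

Attainment rests on the following property of the subspace.

**Lemma 2.** *Under Assumptions 1 and 2, fix $\omega>\omega_\alpha$. Then, w.p.a.1,*
$$\sup_{\beta\in\Theta_F,\ \tau\in\mathcal T_\alpha}P\{\operatorname{dist}(\beta,\hat H)>\omega/T\}\le e^{-p/2}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) For all large $s$, $E\|\hat\beta-\beta\|^2<R_0$ for every $A$, $\beta\in\mathbb R^p$ and $\tau\in\mathbb R^s$.*

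*(ii) For every fixed $\alpha\in(0,1)$,*
$$\sup_{\beta\in\Theta_F,\ \tau\in\mathcal T_\alpha}E\|\hat\beta-\beta\|^2\le(1+o_p(1))\left(\frac1{R_0}+\frac{\log(s/p)}{\omega_\alpha^2}\right)^{-1}.$$

*(iii) If $\Omega=I_s$, then $\hat\beta$ is asymptotically minimax for every fixed $\alpha$, and*
$$R^*(\Theta_F,\alpha)=(1+o_p(1))\left(\frac1{R_0}+\frac{\log(s/p)}{\omega_\alpha^2}\right)^{-1}.$$

Taking $\Sigma=I_p/m$ gives (1). Since (5) does not involve $\alpha$, not knowing the valid share costs nothing to first order. Parts (ii) and (iii) also show that, under Assumption 2, uncorrelated suspect moments are asymptotically least favorable.

We next allow restrictions on the structural parameter. For a compact set $S$, let $\mathfrak m(S,\Sigma)$ be the minimax risk over $\beta\in S$ when only $\tilde\beta\sim\mathcal N(\beta,\Sigma)$ is observed, with $\mathfrak m(\emptyset,\Sigma)=0$. With $B(b,\rho)$ a closed ball, put
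$$\mathcal M(\rho,\Sigma)=\sup_{b\in\mathbb R^p}\mathfrak m\big(\Theta\cap B(b,\rho),\Sigma\big).$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\Omega=I_s$, and let $\Theta\subseteq\Theta_F$ be compact. For each $\epsilon\in(0,1)$ there is $c>0$ such that, w.p.a.1,*
$$\mathcal M\Big((1-\epsilon)r_\alpha,\frac{\Sigma}{1+\epsilon}\Big)-R_0s^{-c}\le R^*(\Theta,\alpha)\le\mathcal M\big((1+\epsilon)r_\alpha,(1+\epsilon)\Sigma\big)+R_0s^{-c}.$$

### 3.3 An example: Simultaneous model and moment uncertainty

Take $\beta^*=0$, and let $\Theta_{p_0}$ consist of the vectors in $\Theta_F$ with at most $p_0$ nonzero entries. Neither the nonzero coefficients nor the nonzero slacks are bounded away from zero.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $\Omega=I_s$ and $\Sigma=\sigma^2I_p$, and let $1\le p_0=o(p)$. Then*
$$R^*(\Theta_{p_0},\alpha)=(1+o_p(1))\min\left\{2\sigma^2p_0\log\frac p{p_0},\ \frac{\omega_\alpha^2}{\log(s/p)}\right\}.$$

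The first term is the minimax risk of sparse estimation from the sure moments alone. In the dense model, the precisions from the two sets of moments add. In the sparse model, the suspect moments contribute nothing to first order until $r_\alpha^2$ falls below that term, and from then on they determine the risk.

## 4 Conclusion

In the Gaussian experiment with many parameters, a Gaussian Jacobian and uncorrelated suspect moments, any fixed valid share adds $\log(s/p)/\omega_\alpha^2$ to the inverse minimax risk, to first order. A single estimator achieves this for all shares and dominates conservative GMM.

The results concern total squared error, not inference on one coefficient. The search in (4) is nonconvex and its tuning is asymptotic, so we make no claim of computational efficiency or finite-sample accuracy. Estimated Jacobians and covariances, and the exact constant for correlated suspect moments, remain open.

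## Appendix

Below, $c$ and $C$ are positive constants that do not depend on $s$, and $s$ is large. A pair with $Z\sim\mathcal N(0,1)$ is $\omega$-masked if and only if $E[(e^{ixZ}-e^{-x^2/2})e^{itM}]=0$ for all real $x$ and all $|t|\le\omega$. By continuity in $t$, almost every conditional law of $M$ given $Z$ then has the same characteristic function as $M$ on all of $[-\omega,\omega]$.

**Lemma A.1.** *Suppose $Z_k\xrightarrow{d}\mathcal N(0,1)$, $\liminf P(M_k=Z_k)\ge a$, and for every real $x$*
$$\int_{-\omega}^\omega\left|E\big[(e^{ixZ_k}-e^{-x^2/2})e^{itM_k}\big]\right|^2dt\to0.$$
*Then some $\omega$-masked pair has $P(M=Z)\ge a$.*

**Proof of Lemma A.1** Regard $M_k$ as taking values in the one-point compactification of $\mathbb R$. Along a subsequence, $(Z_k,M_k)$ converges in law to some $(Z,M^\circ)$. The diagonal is closed, so $P(M^\circ=Z)\ge a$. Put
$$\chi(x,t)=E\big[(e^{ixZ}-e^{-x^2/2})e^{itM^\circ};\,M^\circ\ne\infty\big].$$
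For continuous $f$, the function $v\mapsto\int_{-\omega}^\omega f(t)e^{itv}dt$ is continuous and vanishes at infinity. Weak convergence, Fubini's theorem and Cauchy–Schwarz therefore give $\int_{-\omega}^\omega f(t)\chi(x,t)dt=0$. Since $\chi$ is continuous, it vanishes for $|t|\le\omega$.

Let $M=M^\circ$ when $M^\circ$ is finite, and $M=0$ otherwise. Then $E[(e^{ixZ}-e^{-x^2/2})e^{itM}]=\chi(x,t)-\chi(x,0)=0$ for $|t|\le\omega$. **Q.E.D.**

**Proof of Lemma 1** *Lower bounds on $\Lambda$.* Let $W$ have the Cauchy density $f(x)=\gamma/\{\pi(\gamma^2+x^2)\}$, and set $\theta(x)=\omega x+2\arctan(x/\gamma)$. For integers $k\ge1$ and $|t|\le\omega$,
$$e^{ik\theta(x)+itx}=e^{i(k\omega+t)x}\left(\frac{\gamma+ix}{\gamma-ix}\right)^k$$
is bounded and analytic in the upper half-plane and vanishes at $i\gamma$. Poisson's formula gives $Ee^{ik\theta(W)+itW}=0$, and conjugation gives the same for $k\le-1$. Hence $\theta(W)$ is uniform modulo $2\pi$, and the conditional mean of $e^{itW}$ given $\theta(W)$ modulo $2\pi$ is constant.

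The conditional law of $W$ given $\theta(W)\equiv\vartheta$ puts mass $2\pi f(x)/\theta'(x)$ on each solution $x$. These laws are instances of the measures of Clark (1972). Given $Z$, draw $M$ from this law with $\vartheta=\theta(Z)$. The pair is $\omega$-masked, so
$$\Lambda(\omega)\ge E\left[\left(1+\omega\frac{\gamma^2+Z^2}{2\gamma}\right)^{-1}\right].$$
With $\gamma=1$, Jensen's inequality gives $\Lambda(\omega)\ge1/(1+\omega)$. Letting $\omega\to\infty$ and then $\gamma\to0$ gives $\liminf\omega\Lambda(\omega)\ge\sqrt{2\pi}$.

*Upper bounds on $\Lambda$.* With $v=\omega(x-z)/2$, consider
$$F_1(z,x)=\frac{\sin^2v}{v^2},\qquad F_2(z,x)=\left(\cos v+\frac{z\sin v}{1+\omega}\right)^2.$$
Both are nonnegative, equal one at $x=z$, and contain only frequencies in $[-\omega,\omega]$ as functions of $x$. For a masked pair, $EF_k(Z,M)$ is thus unchanged when $Z$ is replaced by an independent copy. It follows that $P(M=Z)\le\sup_xEF_k(Z,x)$.

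Since $\int F_1dz=2\pi/\omega$, we get $\Lambda(\omega)\le\sqrt{2\pi}/\omega$. With $a=1/(1+\omega)$, direct integration gives
$$EF_2(Z,x)=\frac{1+a^2}2+\frac{e^{-\omega^2/2}\cos\omega x}2\{(1-a\omega)^2-a^2\}=\frac{1+a^2}2.$$
These bounds on $\Lambda$ imply the stated bounds and limits for $\omega_\alpha$.

*Strict decrease.* Clearly $\Lambda$ is nonincreasing. Suppose $\Lambda(\omega')=\Lambda(\omega)=L$ with $\omega'<\omega$. We have $L>0$, and by Lemma A.1 some $\omega$-masked pair attains $L$.

For $|t|\le\omega-\omega'$ and real $\vartheta$, reweight its law in proportion to $2\pm\cos(tM+\vartheta)$. The new pair is $\omega'$-masked, so its diagonal has probability at most $L$. Using both signs and all $\vartheta$ gives $E[e^{itM};M=Z]=L\,Ee^{itM}$.

Thus almost every conditional law of $M$ given $Z$ has, near zero, the characteristic function of the law $G^*$ of $Z$ given $\{M=Z\}$. It therefore has the moments of $G^*$. But $G^*$ has a density bounded by $1/L$ times the normal density, so it is determined by its moments. The conditional laws then equal $G^*$ and have no atoms, which contradicts $L>0$. **Q.E.D.**

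**Proof of Lemma 2** *Step 1: uniform approximations.* Let $\mu=A\beta+\tau$. Since each $\xi_j$ is standard normal,
$$\Delta_{b,w}(t):=E\hat\Delta_{b,w}(t)=\frac1s\sum_j\left(e^{ia_j'w}-e^{-\|w\|^2/2}\right)e^{it(\mu_j-a_j'b)}.$$
Put $\delta=\ell^2\sqrt{p/s}$. The ball $\{\|x\|\le s^2\}$ has an $s^{-2}$-net with at most $(3s^4)^p$ points. W.p.a.1, $\max_j\|a_j\|\le s$, so passing to this net changes each supremum below by at most $2/s\le\delta/2$. Hoeffding's inequality on the net gives, w.p.a.1,
$$\sup_{\|x\|\le s^2}\Big|\frac1s\sum_je^{ia_j'x}-e^{-\|x\|^2/2}\Big|\le\delta.\tag{A.1}$$

Fix such an $A$. For $|t|\le T$, define
$$S_t=\sup_{\|x\|\le s^2}\Big|\frac1s\sum_je^{ia_j'x}(e^{ity_j}-Ee^{ity_j})\Big|\le2.$$
For fixed $x$, the real and imaginary parts of this average are $T\sqrt{C_0/s}$-Lipschitz functions of $\Omega^{-1/2}\xi$. Gaussian concentration gives, for every $\mu$,
$$P(S_t>\delta)\le4(3s^4)^p\exp\{-s\delta^2/(16C_0T^2)\}\le e^{-p}.$$
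The total mass of $\nu$ is at most $3\ell$. By Markov's inequality, $\nu\{t:S_t>\delta\}\le3\ell e^{-p/2}$ with probability at least $1-e^{-p/2}$.

For $\|b\|,\|w\|\le s$, we have $|\hat\Delta_{b,w}(t)-\Delta_{b,w}(t)|\le2e^{T^2/2}S_t$. Also $e^{T^2}\le s$ and $e^{T^2}\delta^2=\ell^4e^{-\sqrt\ell}$. On the preceding event, therefore,
$$\sup_{\|b\|,\|w\|\le s}\|\hat\Delta_{b,w}-\Delta_{b,w}\|_\nu^2\le4e^{T^2}(3\ell\delta^2+12\ell e^{-p/2})=o(1/\ell).\tag{A.2}$$
The remaining steps are deterministic given (A.1) and (A.2).

*Step 2: the search ends before step $K$.* The argument is in the spirit of the weak regularity lemma of Frieze and Kannan (1999). Let $(b_k,w_k)$, $k\le N\le K$, be the chosen pairs. For fixed $t$, put
$$f_k(a)=(e^{ia'w_k}-e^{-\|w_k\|^2/2})e^{-ita'b_k}.$$
If $k'<k$, then $w_k$ is orthogonal to $w_{k'}$, $b_{k'}$ and $b_k$. Hence $f_k\bar f_{k'}$ has mean zero under $\mathcal N(0,I_p)$. This product is a sum of four exponentials, with coefficients of modulus at most one and frequencies of norm at most $2s+2sT\le s^2$. By (A.1), its average over the rows of $A$ has modulus at most $4\delta$.

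The empirical Gram matrix of the $f_k$ therefore has operator norm at most $4+4K\delta\le5$. Now $\Delta_{b_k,w_k}(t)$ is the empirical inner product of $f_k$ with the unit vector $(e^{-it\mu_j})_j$, so
$$\sum_{k\le N}|\Delta_{b_k,w_k}(t)|^2\le5.$$
Integrating and using (4) and (A.2) gives $N/(2\ell)\le15\ell$. Thus $N\le30\ell^2<K$, and the search stopped because no pair satisfied (4). Consequently,
$$\|\Delta_{b,w}\|_\nu^2\le2/\ell\quad\text{for all }b\in\hat H,\ w\perp\hat H\text{ with }\|b\|,\|w\|\le s.\tag{A.3}$$

*Step 3: the distance to $\hat H$.* Suppose that, along some sequence $s\to\infty$, there are $A$, $y$, $\beta\in\Theta_F$ and $\tau\in\mathcal T_\alpha$ satisfying (A.1) and (A.2) with $d=\operatorname{dist}(\beta,\hat H)>\omega/T$. Write $\beta=b+dv$, where $b\in\hat H$ and $v\perp\hat H$ is a unit vector. Both $\|b\|$ and $d$ are at most $s$. For $J$ uniform on $\{1,\dots,s\}$, set
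$$Z_s=a_J'v,\qquad M_s=(\mu_J-a_J'b)/d=Z_s+\tau_J/d.$$
Then $P(M_s=Z_s)\ge\alpha$, and $Z_s\xrightarrow{d}\mathcal N(0,1)$ by (A.1). For fixed real $x$, the integral in Lemma A.1 equals
$$d\int_{|t|\le\omega/d}|\Delta_{b,xv}(t)|^2dt\le d\Big(\frac\omega d+\frac1s\Big)\|\Delta_{b,xv}\|_\nu^2\le\frac{2(\omega+1)}\ell$$
by (A.3). Lemma A.1 yields $\Lambda(\omega)\ge\alpha$, contradicting Lemma 1. **Q.E.D.**

Two further lemmas are needed for the lower bounds. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and let $I(\cdot\,;\cdot)$ denote mutual information.

**Lemma A.2.** *For $0<\omega<\omega_\alpha$, there are a Markov kernel $G_z$ on $\mathbb R$ and a constant $C$ with the following properties. For $Z\sim\mathcal N(0,1)$, we have $\alpha':=E\,G_Z(\{Z\})>\alpha$. For every $\sigma\ge1$, there is a density $f_\sigma$ such that*
$$\sup_z\mathrm{KL}(G_z*\phi_\sigma\,\|\,f_\sigma)\le Ce^{-\omega^2\sigma^2}.$$

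**Proof of Lemma A.2** Choose $\omega<\omega_1<\omega_2<\omega_\alpha$ and an $\omega_2$-masked pair with $P(M=Z)>\alpha$. Let $G$ be the law of $M$, and $G_z^0$ its conditional law given $Z=z$. After a change on a null set, every $G_z^0$ has the Fourier transform of $G$ on $[-\omega_2,\omega_2]$.

Let $\psi$ be the convolution of the standard Cauchy density with the Fejér density whose transform is supported in $[-\omega_2,\omega_2]$. Then $G_z^0*\psi=G*\psi$. A shift of size at most one changes the Cauchy density by a factor of at most three. Hence
$$\psi(x)\ge c/(1+x^2),\qquad\psi*\phi_\sigma\ge c\,\psi/\sigma.$$
Choose $\eta>0$ with $(1-\eta)P(M=Z)>\alpha$, and put
$$G_z=(1-\eta)G_z^0+\eta\,G*\psi,\qquad f_\sigma=\{(1-\eta)G+\eta\,G*\psi\}*\phi_\sigma.$$
Then $\alpha'>\alpha$ and $f_\sigma\ge c\,\sigma^{-1}G*\psi$.

Let $\chi$ be smooth and even, equal to one on $[-\omega_1,\omega_1]$, and supported in $[-\omega_2,\omega_2]$. Let $k$ have Fourier transform $\hat k(t)=(1-\chi(t))e^{-\sigma^2t^2/2}$. Then $(G_z^0-G)*\phi_\sigma=(G_z^0-G)*k$, and
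$$(1+x^2)|k(x)|\le\|\hat k\|_1+\|\hat k''\|_1\le C\sigma^4e^{-\omega_1^2\sigma^2/2}.$$
It follows that
$$|G_z*\phi_\sigma-f_\sigma|\le(G_z^0+G)*|k|\le C\sigma^4e^{-\omega_1^2\sigma^2/2}\,G*\psi.$$
The chi-squared divergence, which bounds the Kullback–Leibler divergence, is thus at most $C\sigma^9e^{-\omega_1^2\sigma^2}\le C'e^{-\omega^2\sigma^2}$. **Q.E.D.**

We use this kernel to generate slacks when $\Omega=I_s$. Given $b\in\mathbb R^p$, $\rho\in(0,1]$ and random vectors $\beta\in\mathbb R^p$, $\zeta\in\mathbb R^s$, set
$$z=\{A(\beta-b)+\zeta\}/\rho,\qquad M_j\sim G_{z_j}\text{ independently},\qquad\tau=\rho(M-z).\tag{A.4}$$
Then $y=Ab-\zeta+\rho(M+\xi/\rho)$. Mutual information is at most the average divergence from any fixed law. The chain rule and Lemma A.2 therefore give, for every $A$,
$$I(\beta;y)\le I(\beta;\zeta)+Cse^{-\omega^2/\rho^2}.\tag{A.5}$$
If $\omega=(1-\epsilon/2)\omega_\alpha$ and $\rho\le(1-\epsilon)r_\alpha$, then $\omega^2/\rho^2\ge(1+\epsilon)\log(s/p)$. In that case Assumption 1 gives
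$$\lambda se^{-\omega^2/\rho^2}\le C_0R_0s^{-c_0\epsilon}.\tag{A.6}$$

**Lemma A.3.** *Let $\beta$ be square integrable, and suppose that $\tilde\beta$ given $(\beta,W)$ is $\mathcal N(\beta,\Sigma)$. Let $\mathcal B(\Sigma)$ and $\mathcal B(\Sigma\mid W)$ be the Bayes risks based on $\tilde\beta$ and on $(\tilde\beta,W)$. For $\epsilon>0$,*
$$\mathcal B(\Sigma\mid W)\ge\mathcal B\big(\Sigma/(1+\epsilon)\big)-2\lambda I(\beta;W)/\epsilon.$$

**Proof of Lemma A.3** Let $U_t$ be $\sqrt t\,\beta$ plus independent standard normal noise. Guo, Shamai, and Verdú (2005, Theorem 2) show that $2\,dI(\beta;U_t)/dt=E\|\beta-E[\beta\mid U_t]\|^2$ for every square integrable $\beta$. We apply this identity conditionally, and note that its right side is nonincreasing in $t$.

At $t=\epsilon/\lambda$, the pair $(\tilde\beta,U_t)$ has precision $\Sigma^{-1}+tI_p\preceq(1+\epsilon)\Sigma^{-1}$. Hence
$$\begin{aligned}t\,\mathcal B\big(\Sigma/(1+\epsilon)\big)&\le2I(\beta;U_t\mid\tilde\beta)\\&\le2I(\beta;W\mid\tilde\beta)+2I(\beta;U_t\mid\tilde\beta,W)\\&\le2I(\beta;W)+t\,\mathcal B(\Sigma\mid W).\end{aligned}$$
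The last line uses $I(\beta;W\mid\tilde\beta)\le I(\beta,\tilde\beta;W)=I(\beta;W)$. **Q.E.D.**

**Proof of Theorem 1** Replacing $\Omega$ by $\operatorname{Eigmin}(\Omega)I_s$ cannot raise the minimax risk, since noise can be added back. After rescaling $y$, we may assume $\Omega=I_s$ and $a_j'\Sigma a_j\le h$. Fix $\epsilon\in(0,1)$ and put
$$\kappa=\min\{(1-\epsilon)^2r_\alpha^2/h,\ 1/\epsilon\},\qquad\rho^2=\kappa h,\qquad\omega=(1-\epsilon/2)\omega_\alpha.$$
Because $h$ is bounded, $\kappa\ge c/\ell$.

Let $\Pi$ be the projection that removes the $\lceil\sqrt p\,\rceil$ leading right singular vectors of $A\Sigma^{1/2}$, and put $\bar A=A\Sigma^{1/2}\Pi$. Then $\|\bar A\|_F^2\le sh$ and $\|\bar A\|_{\rm op}^2\le sh/\sqrt p$. Draw $\beta\sim\mathcal N(0,\kappa\Sigma^{1/2}\Pi\Sigma^{1/2})$. Independently draw $\zeta_j\sim\mathcal N(0,\rho^2-\operatorname{Var}(a_j'\beta))$, and generate $\tau$ by (A.4) with $b=0$.

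The $z_j$ are jointly normal with mean zero and unit variance, and
$$\sum_{j\ne k}\operatorname{Corr}(z_j,z_k)^2\le\|\bar A\bar A'\|_F^2/h^2\le s^2/\sqrt p.$$
By the inequality of Gebelein (1941), functions of two jointly normal variables have absolute correlation no larger than that of the variables. The number of zeros of $\tau$ therefore has mean $\alpha's$ and variance at most $s+s^2p^{-1/4}$. Thus $P(\tau\in\mathcal T_\alpha)\to1$.

Since $E\|\beta\|^2\le\kappa R_0$ and $\operatorname{Var}\|\beta\|^2\le2\kappa^2\lambda R_0$, we also have $P(\beta\in S)\to1$ for $S=\{\|\beta\|^2\le2\kappa R_0\}\subseteq\Theta_F$. For the problem on $S$, estimators may be taken to have values in $S$. By Cauchy–Schwarz, the event $\{\beta\notin S\text{ or }\tau\notin\mathcal T_\alpha\}$ contributes $o(\kappa R_0)$ to their Bayes risk. Lemma A.3, (A.5) and (A.6) now give
$$R^*(\Theta_F,\alpha)\ge\mathcal B(\Sigma\mid y)-o(\kappa R_0)\ge\frac{\kappa\operatorname{tr}(\Sigma\Pi)}{1+(1+\epsilon)\kappa}-o(\kappa R_0).$$
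Finally, $\operatorname{tr}(\Sigma\Pi)\ge R_0-\lceil\sqrt p\,\rceil\lambda=(1-o(1))R_0$, and $1/\kappa\le\epsilon+h/\{(1-\epsilon)^2r_\alpha^2\}$. Let $\epsilon\to0$. **Q.E.D.**

**Proof of Theorem 2** Condition on $y$, which fixes $Q$ and is independent of $\tilde\beta$. Put $d=\|Q\beta\|$ and $a=\operatorname{tr}(Q\Sigma)-2\lambda$. Then $a\ge R_0-(K+2)\lambda>0$, so $Q$ has rank at least three. With $X=Q\tilde\beta$, Gaussian integration by parts (Stein, 1981) gives
$$\begin{aligned}E[\|\hat\beta-\beta\|^2\mid y]&=R_0-2aE\left[\frac{\operatorname{tr}(Q\Sigma)}{\|X\|^2}-\frac{2X'\Sigma X}{\|X\|^4}\right]+a^2E\|X\|^{-2}\\&\le R_0-a^2E\|X\|^{-2}\le R_0-\frac{a^2}{d^2+R_0},\end{aligned}$$
where the last step is Jensen's inequality. This proves (i).

Since $a^2\ge R_0^2-2(K+2)\lambda R_0$, the conditional risk is at most
$$\frac{d^2R_0}{d^2+R_0}+2(K+2)\lambda.$$
For $\omega>\omega_\alpha$, Lemma 2 and part (i) bound the maximal risk, w.p.a.1, by
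$$\left(\frac1{R_0}+\frac{T^2}{\omega^2}\right)^{-1}+2(K+2)\lambda+R_0e^{-p/2}.$$
The first term is at least $cR_0/\ell$, and the others are $O(R_0\ell^3/p)$. As $T^2\sim\log(s/p)$, letting $\omega\downarrow\omega_\alpha$ proves (ii).

By Gaussian concentration, $\max_j\|\Sigma^{1/2}a_j\|\le\sqrt{R_0}+2\sqrt{\lambda\ell}$ w.p.a.1. When $\Omega=I_s$, Theorem 1 thus applies with $h=(1+o(1))R_0$, which proves (iii). **Q.E.D.**

**Proof of Theorem 3** We use the minimax theorem for a normal mean: for compact $S$, a minimax rule exists, and $\mathfrak m(S,\Sigma)$ is the supremum of the Bayes risks of priors on $S$ (Johnstone, 2019, Chapter 4).

*Lower bound.* Let $\rho\le1$ and $\omega=(1-\epsilon/2)\omega_\alpha$. Choose $b$ and a prior on $\Theta\cap B(b,\rho)$ whose Bayes risk under $\Sigma/(1+\epsilon)$ is within $\lambda$ of $\mathcal M(\rho,\Sigma/(1+\epsilon))$. Neither depends on $A$.

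For a fixed integer $N$, let $v$ be $1-\|\beta-b\|^2/\rho^2$ rounded down to a multiple of $1/N$. Given $\beta$, draw $\zeta\sim\mathcal N(0,\rho^2vI_s)$, so that $I(\beta;\zeta)\le\log(N+1)$. Generate $\tau$ by (A.4).

Given $\beta$ and averaging over $A$, the $z_j$ are independent centered normal variables with a common variance in $[1-1/N,1]$. For $N$ large enough, the events $\{\tau_j=0\}$ are therefore independent with probability at least $(\alpha+\alpha')/2$. Hoeffding's inequality, followed by Markov's inequality over $A$, gives $P(\tau\notin\mathcal T_\alpha\mid A)\le e^{-cs}$ w.p.a.1.

For estimators with values in $\Theta_F$, this event contributes at most $4s^2e^{-cs}$, which is below $\lambda$ because $\lambda\ge R_0/p\ge s^{-2}$. Lemma A.3 and (A.5) yield, w.p.a.1,
$$R^*(\Theta,\alpha)\ge\mathcal M\big(\rho,\Sigma/(1+\epsilon)\big)-C\lambda\big(1+se^{-\omega^2/\rho^2}\big).\tag{A.7}$$
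Take $\rho=(1-\epsilon)r_\alpha$ and apply (A.6).

*Upper bound.* Apply Lemma 2 with $\omega=(1+\epsilon/2)\omega_\alpha$. Take a $1/s$-net of $\hat H\cap\Theta_F$ with $N\le(3s^2)^K$ points, and round its points to $s^{-2}\mathbb Z^p$. Call them $b_1,\dots,b_N$, and let
$$S=\bigcup_{k\le N}\Theta\cap B\big(b_k,(1+\epsilon)r_\alpha\big).$$
This set depends on the data only through $y$ and takes finitely many values. Since $\omega/T+2/s\le(1+\epsilon)r_\alpha$, it contains $\beta$ with probability at least $1-e^{-p/2}$.

For any prior on $S$, apply Lemma A.3 with covariance $(1+\epsilon)\Sigma$, taking $W$ to be the first index of a ball containing $\beta$. Since $I(\beta;W)\le\log N\le C\ell^4$,
$$\mathfrak m(S,\Sigma)\le\mathcal M\big((1+\epsilon)r_\alpha,(1+\epsilon)\Sigma\big)+C\lambda\ell^4.$$
Apply to $\tilde\beta$ a minimax rule for $S$ with values in $\Theta_F$, or report zero if $S$ is empty. By independence, the risk is at most the right side plus $4s^2e^{-p/2}$. Together, the two error terms are at most $R_0s^{-c}$. **Q.E.D.**

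**Proof of Corollary 1** Put $R_1=2\sigma^2p_0\log(p/p_0)$. When $p_0/p\to0$, the minimax risk for a $p_0$-sparse mean under $\mathcal N(\beta,\sigma^2I_p)$ is $(1+o(1))R_1$ (Donoho, Johnstone, Hoch, and Stern, 1992; Johnstone, 2019, Chapter 8). Also $\mathcal M(\rho,\cdot)\le\rho^2$. With Theorem 3, these facts give the upper bound.

For the lower bound we use the standard prior with independent blocks. Let $\sigma_1^2=\sigma^2/(1+\epsilon)$ and $N=\lfloor p/p_0\rfloor$. In each of $p_0$ disjoint blocks of length $N$, place one spike of height $\sigma_1\theta$ at a uniform position, where
$$\theta^2=\min\{\rho^2/(p_0\sigma_1^2),\ 2(1-\epsilon)\log N\},\qquad\rho\le1.$$
This prior is supported on $\Theta_{p_0}\cap B(0,\rho)$.

Under noise variance $\sigma_1^2$, the number of observations in a block that exceed the one at the spike diverges in probability, because $N\,P(Z>\theta+x)\to\infty$ for each fixed $x$. The posterior probability of a position increases with its observation, so that of the true position tends to zero. Hence
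$$\mathcal M(\rho,\sigma_1^2I_p)\ge(1-o(1))\,p_0\sigma_1^2\theta^2=(1-o(1))\min\Big\{\rho^2,\frac{1-\epsilon}{1+\epsilon}R_1\Big\}.$$

If $R_1\ge\ell^{-2}$, use Theorem 3, whose error is then negligible. If $R_1<\ell^{-2}$, use (A.7) with $\rho=1/\ell$, whose error is $O(\sigma^2)=o(R_1)$. Letting $\epsilon\to0$ completes the proof. **Q.E.D.**
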